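# The Price of Monotone Line Energization in Power System Restoration under an Aggregate Charging Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mixed integer models of black start restoration may allow an energized line to be switched off again. Forbidding this simplifies the model considerably, and we determine its worst-case cost. Our model keeps the switching constraints and one fixed aggregate limit on line charging, and omits power flows and generator start-up curves. Suppose that a plan energizes every bus in $T\ge2$ steps within the limit $Q$, and ends with a black start unit in every island. For $0<\varepsilon\le1$, we show that some plan that never switches a line off stays within $(1+\varepsilon)Q$ and takes at most $(C/\varepsilon)^{T-1}\log(2/\varepsilon)$ steps, whatever the size of the network. On planar networks, $(c/\varepsilon)^{T-1}$ steps can be necessary. Here $c$ and $C$ are absolute constants. For $1\le\varepsilon\le T$ the worst case is $(2\varepsilon)^{\Theta(T/\varepsilon)}$ steps. The upper bounds come from a new way to make a connected graph shallow by adding a cheap part of a shallow spanning tree.

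**Index Terms**—Power System Restoration, Black Start, Island Energization, Line Charging, Mixed Integer Programming, Hop-Constrained Spanning Trees

## I. INTRODUCTION

After a blackout, a grid is re-energized outward from its Black Start (BS) units. Mixed integer programs describe this process with a binary variable for each bus, line and generator at each time step. Energization advances by one line per step, and the reactive power injected by the energized lines, called line charging, must stay within what the system can absorb.

Patsakis, Rajan, Aravena and Oren [1] study a further requirement, the Island Energization (IE) constraint, under which every energized island contains an energized generator. They compare flow formulations with an exponential cut-set formulation, and continue the polyhedral study in [2]. In their restoration experiments the cut-set formulation is much faster. They attribute this partly to the tendency of good plans to switch lines only on, so that cuts around more than one bus are seldom violated.

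This suggests turning the tendency into a rule. Call a plan *monotone* if it never switches a line off. For monotone plans the single-bus cuts already imply the IE constraint (Proposition 1). We ask what the rule costs. *If a network can be restored in $T$ steps with switch-offs, how many steps does a monotone plan need when it may use $1+\varepsilon$ times as much charging?* It is not evident that the answer is bounded in terms of $T$ and $\varepsilon$ alone.

To our knowledge this question has not been studied. Monotone plans correspond to spanning trees of bounded depth, for which there is related work. Approximation algorithms [3], [4] compare their output with the best tree of a given depth, whereas a plan with switch-offs can be much cheaper than every shallow tree. Dinitz, Elkin and Solomon [5] determine the trade-off between depth and weight in finite metric spaces, where any two points can be joined. They also note that general graphs admit no such trade-off. Mertzios et al. [6] trade time against the number of deleted edges in a different model of graph growth, which has no edge costs.

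The closest result is by Chuzhoy, Parter and Tan [7, Theorem 3.2]. They take a connected graph on $n$ vertices and a spanning tree of depth $L$ on the same vertices, and add each tree edge to the graph with probability $1/k$. With high probability the result has diameter at most $(101k\ln n)^L$. For our problem this gives a monotone plan with $(CT\varepsilon^{-1}\ln n)^T$ steps on a network of $n$ buses.

This paper makes three contributions.

1) In the setting of [7], we select tree edges carrying at most a $3/k$ fraction of the tree's cost and obtain depth at most
$$D(L,k)=52\,L\,\log(4k)\,(1+L/k)^{2k}\,(1+2k/L)^{L}.$$
This bound does not depend on $n$. It is $2^{O(L)}$ for $k=O(L)$, and polynomial in $L$ for fixed $k$.

2) We deduce upper bounds on the length of monotone plans for all $\varepsilon>0$, under a fixed charging limit and with a BS unit in every final island. For large $\varepsilon$ the bounds improve if every island contains a BS unit at every step.

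3) We construct planar networks that match these bounds up to the values of the absolute constants and, for $\varepsilon\le1$, one factor $\log(2/\varepsilon)$.

For a modeler, the consequence is that monotonicity cannot safely be imposed on arbitrary networks. With any fixed amount of extra charging, the worst-case horizon grows from $T$ to $2^{\Theta(T)}$. These are worst-case statements, and we report no experiments on test systems.

Section II gives an example and Section III fixes the notation. Section IV defines the model. Section V states the results and proves the upper bounds, Section VI proves the lower bounds, and Section VII concludes.

## II. MOTIVATION

A long line brings voltage to a distant bus in one step, but it uses much of the charging limit. Once shorter lines can hold that bus, the long line can be opened and its share of the limit used again.

For example, place buses $0,\dots,2^T-1$ in a row, with one generator at bus $0$. For each $q=0,\dots,T-1$, join consecutive multiples of $2^q$ by a line whose charging equals its length $2^q$. At step $t$, energize exactly the lines of length $2^{T-t}$. The energized buses always form one island, their number doubles at each step, and the charging stays below $2^T$. Table I shows the case $T=3$.

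| Step | Energized buses | Energized lines | Charging |
|---|---|---|---|
| 0 | 0 | none | 0 |
| 1 | 0, 4 | (0,4) | 4 |
| 2 | 0, 2, 4, 6 | (0,2), (2,4), (4,6) | 6 |
| 3 | all | all lines of length 1 | 7 |

TABLE I: A plan that reuses its charging limit.

If each bus instead kept the line that first reached it, the final charging would be $T2^{T-1}$. If only the shortest lines were used, restoration would take $2^T-1$ steps. We determine the trade-off between these two extremes over all networks.

## III. NOTATION

The network has buses $N$, lines $E$ and generators $G$. Parallel lines are allowed. The generators at bus $i$ form the set $G(i)$. The BS units form a nonempty set $G_0\subseteq G$, and $N_0$ is the set of their buses. Line $(ij)$ has charging $b_{ij}\ge0$, and $b(H)$ is the total charging of a set $H$ of lines. The lines with exactly one end in $S\subseteq N$ form the cut-set $\delta(S)$.

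The binary variables $u_i^t$, $u_{ij}^t$ and $u_g^t$ equal $1$ when the bus, line or generator is energized at step $t$. The energized buses and lines at step $t$ are $N_t$ and $E_t$. An *island* is a connected component of $(N_t,E_t)$. Path lengths count edges, and $\log$ has base $2$.

## IV. FORMULATIONS

### A. Restoration Plans

At step $0$, exactly the units in $G_0$ and their buses are energized. For $t=1,\dots,T$ we require

$$u_{ij}^t\le u_i^t,\quad u_{ij}^t\le u_j^t,\qquad (ij)\in E \tag{1a}$$
$$u_{ij}^t\le u_i^{t-1}+u_j^{t-1},\qquad (ij)\in E \tag{1b}$$
$$u_i^t\ge u_i^{t-1},\qquad i\in N \tag{1c}$$
$$u_g^t=1,\qquad g\in G_0 \tag{1d}$$
$$u_g^t\le u_i^{t-1},\qquad g\in G(i),\ i\in N \tag{1e}$$

together with the IE constraint in cut-set form:

$$\sum_{(ij)\in\delta(S)}u_{ij}^t+\sum_{i\in S}\sum_{g\in G(i)}u_g^t\ \ge\ u_v^t,\qquad v\in S\subseteq N. \tag{2}$$

A binary sequence satisfying (1) and (2) is a *plan* with $T$ steps. Its *peak* is $\max_t b(E_t)$.

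These are the switching constraints of [1, Appendix B] for a fixed BS allocation, with time shifted by one step. The exception is (1e), which strengthens $u_g^t\le u_i^t$ to express that only BS units start on a dead bus. A bound on the peak is the aggregate reactive power constraint of [1] in the case where the absorption capability is constant. Active power and start-up curves are not modeled.

### B. Classes of Plans

A plan is

- *complete* if $N_T=N$ and every island at step $T$ contains a BS unit;
- *anchored* if every island at every step contains a BS unit;
- *monotone* if $E_{t-1}\subseteq E_t$ for all $t$.

If all generators are BS units, every plan is anchored. In a plan that is not anchored, some island is held for a time only by units that were started from the grid.

### C. The Price of Monotonicity

Let $M(T,\varepsilon)$ be the least $d$ with the following property. Every network that has a complete plan with $T$ steps and peak $Q$ also has a monotone complete plan with at most $d$ steps and peak at most $(1+\varepsilon)Q$.

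Define $M_a(T,\varepsilon)$ in the same way, with the given plan required to be anchored. A path of $T$ lines fed from one end shows that

$$T\le M_a(T,\varepsilon)\le M(T,\varepsilon). \tag{3}$$

## V. THEORETICAL RESULTS

### A. Monotone Plans and the Cut-Set Inequalities

Suppose that bus $i$ is first energized at step $t\ge1$. By (1e) its generators are off at that step, so (2) with $S=\{i\}$ gives a line of $E_t$ at $i$. By (1b) the other end of this line lies in $N_{t-1}$. Fix one such line and call it the *feeding line* of $i$. Following feeding lines leads from $i$ to $N_0$ in at most $t$ moves.

**Proposition 1.**

1) *A monotone binary sequence that satisfies (1), and satisfies (2) for $|S|=1$, is an anchored plan.*
2) *A monotone complete plan with at most $d$ steps and peak at most $Q$ exists if and only if some $H\subseteq E$ with $b(H)\le Q$ joins every bus to $N_0$ by a path of length at most $d$.*
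3) *On a complete graph with one generator and $T=2$, let $S$ be any nonempty set that avoids the generator bus. Some binary sequence satisfies (1) and violates (2) only for this set $S$.*

*Proof.* The feeding lines were defined using only (1) and the single-bus cuts. In a monotone sequence they stay on, so each bus of $N_t$ is joined to $N_0$ by at most $t$ lines of $E_t$. This proves 1) and the "only if" part of 2). For the "if" part, take a breadth-first forest of $H$ rooted at $N_0$, and energize one layer per step.

For 3), energize all lines at the generator bus at step $1$. At step $2$, energize all lines outside $\delta(S)$. The only nonempty set for which the left side of (2) then vanishes is $S$. $\square$

Thus, in this model, the exponentially many inequalities (2) are needed only because lines may be switched off.

### B. Main Result

Keeping all feeding lines of a complete plan gives a monotone plan with $T$ steps and peak at most $TQ$. Hence $M(T,\varepsilon)=T$ for $\varepsilon\ge T-1$, and it suffices to consider $\varepsilon\le T$.

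**Proposition 2.** *There are absolute constants $c,C>0$ such that the following hold for all $T\ge2$.*

*(a) For $0<\varepsilon\le1$,*
$$(c/\varepsilon)^{T-1}\ \le\ M_a(T,\varepsilon)\ \le\ M(T,\varepsilon)\ \le\ (C/\varepsilon)^{T-1}\log(2/\varepsilon).$$

*(b) For $1\le\varepsilon\le T$,*
$$cT\,2^{cT/\varepsilon}\ \le\ M_a(T,\varepsilon)\ \le\ T\,2^{CT/\varepsilon}.$$

*(c) For $1\le\varepsilon\le T$,*
$$(2\varepsilon)^{cT/\varepsilon}\ \le\ M(T,\varepsilon)\ \le\ (2\varepsilon)^{CT/\varepsilon}.$$

*The lower bounds hold on planar networks with one BS unit. In (a) and (b) that unit is the only generator.*

Both functions are nonincreasing in $\varepsilon$, so both are $2^{\Theta(T)}$ for every fixed $\varepsilon>0$. They differ for large $\varepsilon$. To guarantee a monotone plan with $T^2$ steps, the required $\varepsilon$ is $\Theta(T/\log T)$ for anchored plans and $\Theta(T)$ in general.

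The upper bounds use two sets of lines from the given plan. The feeding lines are shallow but may be expensive. The final lines are cheap but may be deep. The next two subsections show how to combine them.

### C. Disjoint Connectors

In this subsection and the next, $V$ is a finite vertex set with a root $r$, and $F$ is an edge set for which $(V,F)$ is connected. The set $A$ is a spanning tree on $V$ of depth at most $L$, with costs $b\ge0$ on its edges. The sets $A$ and $F$ may overlap. Both $L$ and $k$ are positive integers. Put

$$x=\frac{L}{L+2k},\qquad \rho=\Big(1+\frac Lk\Big)^k .$$

Let $h(v)$ be the depth of $v$ in $A$. The edge $e$ from $v$ to its parent receives the *weight* $w(e)=x^{h(v)}$. Weights are unrelated to costs and lie in $[x^L,1)$.

We connect a set of terminals $k$ times without reusing an edge of $A$. Each use breaks $A$ into more pieces, which can make the next connection longer. The weights control this growth.

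**Proposition 3.** *Let $\emptyset\ne X\subseteq V$, let $Z\subseteq A$, and put $\Phi=1+|X|+w(Z)$. There are pairwise disjoint sets $B_1,\dots,B_k\subseteq A\setminus Z$ such that*

1) *$w(Z)+w(B_1)+\dots+w(B_k)\le\rho\Phi$;*
2) *each $F\cup B_j$ contains a tree that covers $X$ and has at most $\rho\Phi x^{-L}$ edges.*

*Proof.* We construct the sets in order. Write $Z_0=Z$, $Z_j=Z_{j-1}\cup B_j$ and $\Phi_j=1+|X|+w(Z_j)$.

The forest $(V,A\setminus Z_{j-1})$ has $|Z_{j-1}|+1$ components. Each component $K$ has a unique vertex of least depth, its *top*. Put $w_K=x^{h(v)}\le1$, where $v$ is the top of $K$. The tops are $r$ and the lower ends of the edges in $Z_{j-1}$, so

$$\sum_K w_K=1+w(Z_{j-1}).$$

Contract each component to a node. The edges of $F$ connect these nodes. Choose a minimal tree $R$ of such edges that contains every node meeting $X$. Let $\deg K$ be the degree of $K$ in $R$, taken as $0$ for nodes outside $R$. Every leaf of $R$ meets $X$, and therefore

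$$\sum_K\max\{\deg K-2,\,0\}\le|X|.$$

For each end of an edge of $R$, and for each vertex of $X$, put into $B_j$ the path of $A$ from that vertex to the top of its component. Then $B_j$ avoids $Z_{j-1}$, and $R\cup B_j$ connects $X$.

A path to the top of $K$ has weight at most $w_K(x+x^2+\cdots)=w_K\,L/(2k)$. Hence

$$w(B_j)\le\frac{L}{2k}\sum_K w_K\big(\deg K+|X\cap K|\big)\le\frac{L}{2k}\Big(2\sum_K w_K+2|X|\Big)=\frac Lk\,\Phi_{j-1}.$$

It follows that $\Phi_j\le(1+L/k)\Phi_{j-1}$. Thus $w(Z_k)\le\Phi_k\le\rho\Phi$, which is 1). Statement 2) follows from

$$|R|+|B_j|\le|Z_{j-1}|+|B_j|=|Z_j|\le x^{-L}w(Z_j)\le\rho\Phi x^{-L}.\qquad\square$$

### D. Making a Connected Graph Shallow

**Proposition 4.** *There is a set $B\subseteq A$ with $b(B)\le3\,b(A)/k$ such that every vertex is joined to $r$ in $F\cup B$ by a path of length at most*

$$D(L,k)=52\,L\,\log(4k)\,(1+L/k)^{2k}\,(1+2k/L)^{L}.$$

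The proof repeatedly groups terminals and keeps one leader per group, a standard device in bounded-depth network design [3]. Used directly, that device loses a factor $\log|V|$ in both cost and depth. We avoid the loss in cost by charging different rounds to disjoint parts of $A$. We avoid the loss in depth by letting each vertex enter at a round determined by the cost of its parent edge.

*Proof.* We may assume $|V|\ge2$. Put $s=\lceil4\rho\rceil$ and $\Delta=\lceil2s^2x^{-L}\rceil$, so that $4\le s\le5\rho$. We use two orderings.

First, number the non-root vertices $1,2,\dots$ by nonincreasing cost of their parent edges, and call this number the *rank*. Let $\beta(i)$ be the cost at rank $i$, with $\beta(i)=0$ for $i\ge|V|$.

Second, order the edges of $A$ by nonincreasing ratio $b(e)/w(e)$. Lay them along $[0,\infty)$ in this order, as consecutive intervals of lengths $w(e)$. Let $\gamma$ equal $b(e)/w(e)$ on the interval of $e$, and $0$ beyond the last interval. Then $\gamma$ is nonincreasing and its integral is $b(A)$.

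**Part 1. Construction.** Start with $B=\emptyset$. Run rounds $\ell=\ell_0,\ell_0-1,\dots,0$, where $\ell_0$ is the largest integer with $s^{\ell_0}<|V|$. The terminal set $X_\ell$ consists of $r$, the vertices with rank in $[s^\ell,s^{\ell+1})$, and the vertices passed on by round $\ell+1$, if there is one. That round passes on at most $s^{\ell+1}$ vertices, so $|X_\ell|\le2s^{\ell+1}$. Round $\ell$ has three operations.

1) Let $Z$ be the shortest initial segment of the second ordering with weight at least $s^{\ell+1}$, or $Z=A$ if there is none. Apply Proposition 3 to $X_\ell$ and $Z$. Here $\Phi\le3s^{\ell+1}+2\le4s^{\ell+1}$, so $\rho\Phi\le s^{\ell+2}$. Add the cheapest of $B_1,\dots,B_k$ to $B$.

2) The corresponding tree has at most $s^{\ell+2}x^{-L}$ edges. Take a walk that traverses each of its edges twice, and cut it into at most $s^\ell$ walks of length at most $\Delta$. Assign each terminal to one walk that visits it. This divides $X_\ell$ into at most $s^\ell$ groups. The *leader* of a group is its vertex of least depth, with ties resolved in favor of the largest rank.

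3) For each leader $v\ne r$ of rank at least $ks^\ell$, add the parent edge of $v$ to $B$. Pass every other non-root leader on to round $\ell-1$.

In round $0$ there is one group, and its leader is $r$.

**Part 2. Cost.** Consider operation 1) of round $\ell$. If $Z=A$, nothing is added. Otherwise the intervals of the edges in $B_1\cup\dots\cup B_k$ lie to the right of $s^{\ell+1}$, and their total length is at most $s^{\ell+2}-s^{\ell+1}$. The sets $B_j$ are disjoint and $\gamma$ is nonincreasing, so the cheapest of them costs at most

$$\frac1k\int_{s^{\ell+1}}^{s^{\ell+2}}\gamma(y)\,dy.$$

Summed over all rounds, this is at most $b(A)/k$.

Operation 3) costs nothing in round $0$, and at most $s^\ell\beta(ks^\ell)$ in round $\ell\ge1$. There are at least $ks^\ell/2$ integers $i$ in $(ks^{\ell-1},ks^\ell]$, and each has $\beta(i)\ge\beta(ks^\ell)$. These ranges are disjoint, so

$$\sum_{\ell\ge1}s^\ell\beta(ks^\ell)\le\frac2k\sum_{i\ge1}\beta(i)=\frac2k\,b(A).$$

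Hence $b(B)\le3b(A)/k$.

**Part 3. Depth.** Let $v\ne r$ have rank in $[s^\ell,s^{\ell+1})$. Put $v_0=v$, and let $v_{i+1}$ be the leader of the group of $v_i$ in round $\ell-i$. Stop as soon as $h(v_{i+1})<h(v)$, or the parent edge of $v_{i+1}$ is added in operation 3) of that round. If neither happens, then $v_{i+1}$ is passed on, so the next leader is defined.

Depth never increases along this sequence. While it equals $h(v)$, the tie rule ensures that rank never decreases, so the rank stays at least $s^\ell$. Once $s^i\ge k$, such a rank is at least $ks^{\ell-i}$, and the parent edge is added. The sequence also stops if it reaches round $0$. It therefore makes at most $\lceil\log_s k\rceil+1\le\log(4k)$ moves.

Consecutive vertices of the sequence are within distance $\Delta$ in $F\cup B$. So $v$ is within distance $(\Delta+1)\log(4k)$ of a vertex of smaller depth. Repeating this at most $L$ times reaches $r$. Finally, $\Delta+1\le52\rho^2x^{-L}$, which gives the stated bound. $\square$

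### E. Upper Bounds in Proposition 2

Fix a complete plan with $T$ steps and peak $Q$. By Proposition 1, it suffices to find lines of total charging at most $(1+\varepsilon)Q$ that join every bus to $N_0$ by a short path. We use the estimates

$$(1+L/k)^{2k}\le e^{2L},\qquad(1+2k/L)^L\le e^{2k}. \tag{4}$$

**Part (a).** Put $L=T-1$ and $k=\lceil3L/\varepsilon\rceil\le4L/\varepsilon$. Merge $N_0$ into a root $r$. Also contract the feeding lines of the buses first energized at step $T$. These lines belong to $E_T$ and form stars.

In the contracted graph, the other feeding lines form a spanning tree $A$ of depth at most $L$, with $b(A)\le LQ$. The set $F=E_T$ is connected there, because the plan is complete. Proposition 4 gives a set $B$ with $b(B)\le3LQ/k\le\varepsilon Q$.

Undoing the contractions adds at most two lines at each non-root vertex of a path, and at most one at the root. Hence $E_T\cup B$ joins every bus to $N_0$ within $3D(L,k)+1$ lines. By (4),

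$$D(L,k)\le52L\,\log(16L/\varepsilon)\,e^{2L}(9/\varepsilon)^L.$$

Since $\log(16L/\varepsilon)\le\log(16L)\log(2/\varepsilon)$, we obtain $3D(L,k)+1\le(C/\varepsilon)^L\log(2/\varepsilon)$.

**Part (b).** Suppose the plan is anchored. Consider a *phase* consisting of the steps $t+1,\dots,t+\tau$, during which the charging is at most $Q'$. On the buses $N_{t+\tau}$, merge $N_t$ into a root. The feeding lines of the phase form a spanning tree of depth at most $\tau$ and cost at most $\tau Q'$. The set $E_{t+\tau}$ is connected in this graph, because the plan is anchored.

Apply Proposition 4 with $L=\tau$ and $k=3\tau$. By (4), $D(\tau,3\tau)\le C_1^\tau$ for an absolute constant $C_1\ge2$. We obtain the following.

> (P) Some set of lines within $N_{t+\tau}$, of charging at most $2Q'$, joins every bus of $N_{t+\tau}$ to $N_t$ by a path of length at most $C_1^\tau$.

Let $p=\lfloor(1+\varepsilon)/2\rfloor$, so that $\varepsilon/3\le p\le T$. Divide the horizon into $p$ phases of at most $\lceil T/p\rceil\le4T/\varepsilon$ steps each. The union of the sets given by (P) has charging at most $2pQ\le(1+\varepsilon)Q$. It joins every bus to $N_0$ within $p\,C_1^{4T/\varepsilon}\le T\,2^{CT/\varepsilon}$ lines.

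**Part (c).** Merge $N_0$ into a root. Let $A$ consist of all feeding lines, and take $F=E_T$, $L=T$ and $k=\lceil3T/\varepsilon\rceil\le4T/\varepsilon$. Then $b(A)\le TQ$, so Proposition 4 gives $b(B)\le\varepsilon Q$. By (4),

$$D(T,k)\le52\,T\,\log(4k)\,\big(e(1+\varepsilon/3)\big)^{2k}.$$

Also $T=\varepsilon\cdot(T/\varepsilon)\le(2\varepsilon)^{T/\varepsilon}$. Hence $D(T,k)\le(2\varepsilon)^{CT/\varepsilon}$. $\square$

### F. A Growing Charging Limit

In practice the absorption capability increases as more of the system is restored. For anchored plans, (P) handles this at a constant loss.

**Proposition 5.** *Let $\kappa$ be a positive function on sets of buses that is nondecreasing under inclusion. Suppose an anchored complete plan with $T$ steps satisfies $b(E_t)\le\kappa(N_{t-1})$ for all $t\ge1$. Then some monotone complete plan with at most $C_1^T$ steps, with energized sets $N'_t$ and $E'_t$, satisfies $b(E'_t)\le8\kappa(N'_{t-1})$ for all $t\ge1$.*

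*Proof.* Take as phases the maximal runs of steps on which $q=\lfloor\log\kappa(N_{t-1})\rfloor$ is constant. Apply (P) to each phase with $Q'=2^{q+1}$. Energize the resulting sets one after another, each in breadth-first order.

While the set for the value $q$ is being energized, all buses of the earlier phases are live, so $\kappa$ is at least $2^q$. The charging is at most $\sum_{q'\le q}2^{q'+2}=8\cdot2^q$. If the phases have lengths $\tau_i$, the number of steps is at most $\sum_iC_1^{\tau_i}\le C_1^T$. $\square$

## VI. WORST-CASE NETWORKS

We now prove the lower bounds in Proposition 2. The networks extend the example of Section II. For that example, the bound on shallow trees is essentially the lower bound of [5] for equally spaced points. The networks with larger branching are similar in spirit to the lower bound construction of [7]. One inequality covers all the cases we need.

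### A. A Span Inequality

Let $f\ge2$ and $L\ge1$ be integers, and put $n=f^L$. Take buses $0,\dots,n-1$, with the BS unit at bus $0$. For $0\le\ell\le L$, a *cell of order $\ell$* is an interval $[p,p+f^{L-\ell}]$, where the bus $p$ is a multiple of $f^{L-\ell}$. The *span* of a line $(ij)$ is $|i-j|$. A *layered network* has three kinds of lines:

- the *free lines* $(i,i+1)$, each with charging $0$;
- for each $\ell=1,\dots,L$, some *lines of level $\ell$*, each joining two multiples of $f^{L-\ell}$ in a common cell of order $\ell-1$;
- a *spur* with charging $1$, from bus $0$ to one additional bus.

For a set $H$ of lines, let $\lambda(H)$ be the total span of its lines of levels $1,\dots,L$, divided by $n$.

**Proposition 6.** *In a layered network, suppose that $H$ joins each of the buses $0,\dots,n-1$ to bus $0$ by a path of length at most $d$. Then, for all positive integers $j,m$ with $jm\le L$,*

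$$\lambda(H)\ \ge\ \frac m5-\frac{m+d}{f^{\,j}}.$$

*Proof.* Put $\sigma_a=f^{L-aj}$ for $a=0,\dots,m$. For each bus $v\in\{0,\dots,n-1\}$, fix a simple path in $H$ from $v$ to $0$ of length at most $d$. Let $v_a$ be the first multiple of $\sigma_a$ on this path. Then $v_{a+1}$ comes no later than $v_a$. Let $d_a(v)$ be the length of the part between them, so that $\sum_{a<m}d_a(v)\le d$.

Fix $a<m$. A line with an end in the interior of a cell of order $aj$ is free or has level greater than $aj$, and it lies in that cell. So up to $v_a$ the path stays in the cell of $v$ and uses only such lines. The same observation for order $(a+1)j$ gives $|v-v_{a+1}|\le\sigma_{a+1}$.

Let $H_a$ consist of the lines of $H$ with level in $(aj,(a+1)j]$. Let $y_a(v)$ be the total span of the lines of $H_a$ in the cell $[p,p+\sigma_a]$ with $p\le v<p+\sigma_a$. Free lines and lines of level greater than $(a+1)j$ have span at most $\sigma_{a+1}$. Therefore

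$$|v-v_a|\le\sigma_{a+1}+y_a(v)+d_a(v)\,\sigma_{a+1}.$$

Divide by $\sigma_a$ and average over the $n$ buses $v$. The average distance to the nearest multiple of $\sigma_a$ is $\lfloor\sigma_a^2/4\rfloor/\sigma_a\ge\sigma_a/5$, since $\sigma_a\ge2$. The average of $y_a(v)/\sigma_a$ is $\lambda(H_a)$. Writing $\bar d_a$ for the average of $d_a(v)$, we get

$$\frac15\le\lambda(H_a)+\frac{1+\bar d_a}{f^{\,j}}.$$

The sets $H_a$ are disjoint, so summing over $a=0,\dots,m-1$ proves the claim. $\square$

In particular,

$$\lambda(H)\le m/10\quad\Longrightarrow\quad m+d\ge mf^{\,j}/10. \tag{5}$$

Each of the two networks below has a complete plan with at most $T$ steps and peak $1$. Repeating the last state gives exactly $T$ steps. Consider any monotone complete plan with $d$ steps and peak at most $1+\varepsilon$, and let $H$ be its final set of lines. It contains all feeding lines, so Proposition 6 applies. It also contains the spur, so its other lines have total charging at most $\varepsilon$.

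### B. Networks with One Generator

Take $L=T-1$. For each bus $p$ that is a multiple of $f^{L-\ell+1}$, the lines of level $\ell$ join $p$ to $p+af^{L-\ell}$ for $a=1,\dots,f-1$, and also for $a=-1$ if $p>0$. Each has charging $f^{-\ell}$. All lines can be drawn as noncrossing arcs above the row of buses, so the network is planar.

The $f^\ell-1$ lines of level $\ell$ form a tree on the multiples of $f^{L-\ell}$, and each has an end that is a multiple of $f^{L-\ell+1}$. At step $\ell\le L$, energize exactly these lines. At step $T$, energize exactly the free lines and the spur. This plan is anchored and complete, and its peak is $1$.

A line of level $\ell$ has span at most $fn$ times its charging. Hence $\lambda(H)\le f\varepsilon$.

**Lower bound in (a).** For $\varepsilon\le1/20$, take $f=\lfloor1/(10\varepsilon)\rfloor$, which is at least $\max\{2,1/(20\varepsilon)\}$. Apply (5) with $m=1$ and $j=L$. Since $d\ge1$,

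$$d\ge\frac{d+1}2\ge\frac{f^{T-1}}{20}\ge\Big(\frac1{400\,\varepsilon}\Big)^{T-1}.$$

For $1/20<\varepsilon\le1$ the last expression is less than $1$, so the bound holds as well.

**Lower bound in (b).** Take $f=2$, $m=\lceil20\varepsilon\rceil\le21\varepsilon$ and $j=\lfloor(T-1)/m\rfloor$. Then $m(j+1)\ge T$. If $j\ge5$, then (5) gives

$$d\ge\frac{m\,2^j}{20}\ge\frac{T\,2^j}{20(j+1)}\ge\frac{T}{60}\,2^{(j+1)/2}.$$

If $j\le4$, the last expression is at most $T$, and (3) applies. Since $j+1\ge T/(21\varepsilon)$, in both cases

$$M_a(T,\varepsilon)\ge\frac T{60}\,2^{T/(42\varepsilon)}.$$

### C. Networks with Generators Started from the Grid

**Lower bound in (c).** Take $f=\lceil10\varepsilon\rceil$ and $L=\lfloor(T-1)/(f-1)\rfloor$. Then $L+1\ge T/(f-1)\ge T/(10\varepsilon)$.

If $L\le1$, then $T/\varepsilon\le20$. In that case $(2\varepsilon)^{T/(40\varepsilon)}\le\sqrt{2T}\le T$, and (3) gives the claim. So assume $L\ge2$.

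Place a generator at every bus, with the only BS unit at bus $0$. For $\ell=1,\dots,L$ and $a=1,\dots,f-1$, define *batch* $(\ell,a)$ to consist of the $f^{\ell-1}$ lines

$$\big(p+(a-1)f^{L-\ell},\ \ p+af^{L-\ell}\big),$$

where $p$ ranges over the buses that are multiples of $f^{L-\ell+1}$. These lines have level $\ell$ and charging $f^{1-\ell}$. Their arcs do not cross, so this network is also planar.

Energize one batch per step, in lexicographic order, with all other lines off. Start each generator one step after its bus is energized, and keep it on. The left end of each line in a batch was energized at an earlier step, so its generator is running. Thus (1) and (2) hold. In one last step, energize exactly the free lines and the spur. This plan is complete, has $L(f-1)+1\le T$ steps, and has peak $1$.

The span of a line in any batch is $n/f$ times its charging. Hence $\lambda(H)\le\varepsilon/f\le1/10$. Applying (5) with $m=1$ and $j=L$ gives

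$$d\ge\frac{f^L}{20}\ge\frac{5^L}{20}\,(2\varepsilon)^L\ge(2\varepsilon)^{T/(15\varepsilon)},$$

because $5^L\ge20$ and $L\ge\frac23(L+1)$. This completes the proof of Proposition 2, with $c=1/400$. $\square$

### D. Networks of Polynomial Size

The networks above are large compared with $T$, but a substantial gap already occurs in small ones. Fix a target of $d\ge T$ steps. Take the network of Section VI-B without its spur, with $f=2$ and with $L=\lceil\log(10(d+1))\rceil$. Assume $T\ge L+1$, and join $\lfloor T/(L+1)\rfloor$ copies at bus $0$. The result has $O(Td)$ buses.

Restore the copies one after another, leaving only the free lines on in each finished copy. This takes at most $T$ steps and has peak below $1$. In a monotone complete plan with $d$ steps, Proposition 6 with $m=1$ and $j=L$ forces $\lambda\ge1/10$ in every copy, and hence charging at least $1/20$ in every copy. The peak of such a plan is therefore $\Omega(T/\log d)$.

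## VII. CONCLUSIONS

In the model studied here, forbidding switch-offs reduces the IE constraint to one inequality per bus and step. With any fixed amount of extra charging, it can also lengthen restoration from $T$ to $2^{\Theta(T)}$ steps. The loss is never larger than this, regardless of the size of the network. For large $\varepsilon$, the worst case is more severe when generators started from the grid may hold islands on their own.

Two questions remain open. We do not know whether the factor $\log(2/\varepsilon)$ in Proposition 2(a) can be removed. It would also be useful to measure the loss on realistic systems, where power flows and start-up curves constrain both kinds of plan.
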